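\documentclass[11pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Ser}{\mathrm{Ser}}
\newcommand{\Leu}{\mathrm{Leu}}
\newcommand{\Arg}{\mathrm{Arg}}
\newcommand{\Stp}{\mathit{Stp}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Cc}{C_\mathrm{c}}
\newcommand{\Cnc}{C_\mathrm{nc}}
\newcommand{\EE}{\mathbb{E}}

\title{Optimal Hosts for DNA Data Embedding Under Substitution Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information can be written into a gene by choosing among synonymous codons, and the rate that survives mutations depends on the protein acting as host. For independent substitutions following the Kimura model, Balado found that capacity is attained by repeating a single amino acid. He reported from numerical evidence that this is serine whenever the transversion parameter satisfies $\gamma\le1$. We determine the optimal amino acid throughout the model. Degenerate channels aside, it is leucine in a region between two curves and serine outside it, and the two tie on the curves. This proves the numerical claim up to an explicit mutation rate, which is at least $3/4$ when $\gamma\le1$, and disproves it just above that rate when $0<\gamma<1$. Up to the same rate we prove more: at every block length, no host admits a code with smaller error probability than the best serine code of the same size. Under explicit inequalities between substitution rates, this property also holds in the continuous-time Kimura three-parameter, Tamura and six-parameter strand-symmetric models.
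\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ost} amino acids are encoded by several codons, so a gene can carry a message without any change to its protein. This freedom is used by practical embedding algorithms~\cite{biocode} and by recent watermarks for generated DNA~\cite{dnamark}. Mutations act on the message as channel noise, while the protein is side information that restricts the encoder. The capacity of coding DNA is the largest reliable rate over all distributions of this host.

The closest earlier work is by Balado~\cite{balado}, who studied this capacity under the Kimura model~\cite{kimura80}, with mutation rate $q$, transversion parameter $\gamma$ and $m$ mutation stages. His main theorem states that capacity is achieved by a deterministic host, the one that maximises the output entropy. The theorem does not identify that host. The remark following it reports, on numerical grounds, that it is serine for all $\gamma\le1$, $q$ and $m$. We know of no later proof or refutation.

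In this paper we identify the optimal host for all parameter values (Theorem~\ref{thm:main} and the remarks after it). In particular, serine is optimal for every $m$ when
\begin{equation}\label{eq:qstar}
q\le q^*(\gamma)\triangleq1-\frac{\gamma^2}{(3-\gamma)^2},
\end{equation}
whereas for $0<\gamma<3/2$, $\gamma\ne1$, leucine is strictly better immediately above $q^*(\gamma)$. Under~\eqref{eq:qstar} we also strengthen optimality in rate to optimality in error probability, at every block length and against hosts with arbitrary memory (Theorem~\ref{thm:finite}). Lastly we extend this stronger property to three families of more general models, whose treatment was left to numerical methods in~\cite{balado} (Theorem~\ref{thm:general}). Our tools are the channel orderings of Shannon~\cite{shannon58} and Blackwell~\cite{blackwell}, and a direct analysis of mutual information where those orderings do not suffice.

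\section{Preliminary Concepts and Assumptions}
We adopt the setting of~\cite{balado}. The bases $\mathcal X=\{\A,\C,\T,\G\}$ fall into two \emph{classes}, the purines $\mathcal R=\{\A,\G\}$ and the pyrimidines $\mathcal Y=\{\C,\T\}$. A substitution is a \emph{transition} if it keeps the class and a \emph{transversion} otherwise. The complement $\bar y$ of a base $y$ is given by $\A\leftrightarrow\T$, $\C\leftrightarrow\G$.

Let $\mathcal S_{x'}\subset\mathcal X^3$ be the set of codons of amino acid $x'$, counting the stop symbol $\Stp$ as an amino acid. In the standard genetic code
\begin{equation}\label{eq:code}
\mathcal S_\Ser=\T\C\mathcal X\cup\A\G\mathcal Y,\qquad
\mathcal S_\Leu=\C\T\mathcal X\cup\T\T\mathcal R,\qquad
\mathcal S_\Arg=\C\G\mathcal X\cup\A\G\mathcal R,
\end{equation}
and $\mathcal S_\Stp=\{\T\A\A,\T\A\G,\T\G\A\}$. For any other amino acid, all codons share their first two bases. We put $\mathcal W'=\{\Ser,\Leu,\Arg\}$. Each set in~\eqref{eq:code} has a block of four codons, labelled $B=0$, and a block of two, labelled $B=1$.

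Our assumptions are the following.
\begin{itemize}
\item The encoder sees the host $[x'_1,\dots,x'_n]$ and a uniform message independent of it. It may write any codons $\mathbf y_i\in\mathcal S_{x'_i}$. The decoder sees only the mutated sequence.
\item Bases mutate independently according to a stochastic matrix $P$, with rows $P_y$. There are no insertions or deletions.
\end{itemize}

\textbf{Notation.} Logarithms are natural. $R_\mathrm{c}^{X'}$ is the supremum of the reliable rates per codon for an i.i.d.\ host distributed as $X'$, and $\Cc$ is its maximum over the probability mass functions (pmf's) of $X'$. $C_{x'}$ is the capacity of $P\otimes P\otimes P$ with inputs restricted to $\mathcal S_{x'}$, and $\Cnc$ is the capacity of $P$. A binary symmetric channel (BSC) has \emph{bias} $v$ if its crossover probability is $(1-v)/2$. Its capacity is
\[
\phi(v)=\tfrac12\big[(1+v)\ln(1+v)+(1-v)\ln(1-v)\big]=\sum_{k\ge1}\frac{v^{2k}}{2k(2k-1)}.
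\]

\subsection{Mutation channel model}
We call $P$ \emph{strand-symmetric} if $P_y(z)=P_{\bar y}(\bar z)$ for all $y,z$~\cite{sueoka}. The Kimura model is a special case. In one stage the transition has probability $(1-2\gamma/3)q$ and each transversion has probability $\gamma q/3$, where $0\le q\le1$ and $0\le\gamma\le3/2$. The nontrivial eigenvalues are $\lambda=1-4\gamma q/3$ and, twice, $\mu=1-2(1-\gamma/3)q$. For $m$ stages put
\[
a=\lambda^m,\qquad b=|\mu|^m,\qquad \beta=\frac{2b}{1+a}\in[0,1]\quad(\text{if }a>-1).
\]
The sign of $\mu^m$ is immaterial, since it is reversed by exchanging $\A\leftrightarrow\G$ and $\C\leftrightarrow\T$ at the output. We may therefore take the probabilities of no change, of the transition, and of each transversion to be
\begin{equation}\label{eq:row}
\tfrac14(1+a+2b),\qquad\tfrac14(1+a-2b),\qquad\tfrac14(1-a).
\end{equation}
Since $\lambda-\mu^2=4q(1-\gamma/3)^2(q^*(\gamma)-q)$, condition~\eqref{eq:qstar} implies $a\ge b^2$ for every $m$. The inequality $a\ge b^2$ also holds for every continuous-time Kimura process; see~\cite{embed} for its role in the embedding problem.

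\subsection{Comparison of hosts}
Following~\cite{shannon58}, $\xi'$ \emph{includes} $x'$ if the codon channel on $\mathcal S_{x'}$ can be simulated exactly by mapping its input into $\mathcal S_{\xi'}$ and passing the mutated codon through a fixed channel.

We call $\xi'$ \emph{universal} if the following holds for every $n$ and every distribution on host sequences. Given any code, even one whose decoder is told the host, there is a code for the host $[\xi',\dots,\xi']$ with as many messages and no larger average error probability.

A \emph{dichotomy} is a pair $E=(E_0,E_1)$ of pmf's on a finite set. It is \emph{trivial} if $E_0=E_1$. We write $E\succeq F$ if one channel maps $E_0$ to $F_0$ and $E_1$ to $F_1$. By Blackwell's theorem~\cite{blackwell}, this holds if and only if
\begin{equation}\label{eq:blackwell}
\sum_z\big(E_i(z)-kE_{1-i}(z)\big)_+\ge\sum_z\big(F_i(z)-kF_{1-i}(z)\big)_+\qquad(i=0,1;\ k\ge1).
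\end{equation}
The block $B$ of a codon in~\eqref{eq:code} is seen in the first two bases through the dichotomies
\[
E_\Ser=(P_\T\otimes P_\C,\ P_\A\otimes P_\G),\qquad E_\Leu=(P_\C,P_\T),\qquad E_\Arg=(P_\C,P_\A).
\]

\section{Capacity Analysis}
\subsection{Achievable Rate}
We first recover the theorem of~\cite{balado} by the standard device of revealing the host to the decoder.

\begin{lem}\label{lem:genie}
For any $P$ we have $R_\mathrm{c}^{X'}\le\sum_{x'}p(x')C_{x'}$, with equality if $X'$ is deterministic. Hence $\Cc=\max_{x'}C_{x'}$, and any capacity-achieving pmf is supported on the maximisers.
\end{lem}
\begin{proof}
Let $J$ be the message, $\mathbf X'$ the host and $\mathbf Z$ the output. Then
\[
I(J;\mathbf Z)\le I(J;\mathbf Z|\mathbf X')\le\sum_{i=1}^n I(\mathbf Y_i;\mathbf Z_i|\mathbf X')\le n\sum_{x'}p(x')C_{x'},
\]
and Fano's inequality gives the bound. A deterministic host leaves an ordinary memoryless channel.
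\end{proof}

\noindent\textbf{Remark.} The argument in~\cite{balado} starts from its equation~(13), which takes the auxiliary variable of Gel'fand and Pinsker~\cite{gp} to be the channel input. In general this gives only a lower bound. For example, a host uniform on the five amino acids with four codons achieves $\Cnc$ through the third base, whereas that expression is at most $3\Cnc-\ln5$. We therefore do not use it.

\begin{lem}\label{lem:three}
Let $P$ be strand-symmetric. Then $\Leu$ includes every $x'\notin\mathcal W'$. For $\xi',x'\in\mathcal W'$, if $E_{\xi'}\succeq E_{x'}$ then $\xi'$ includes $x'$. Consequently $\Cc=\max_{x'\in\mathcal W'}C_{x'}$, and $\Ser$ is universal whenever $E_\Ser\succeq E_\Leu$ and $E_\Ser\succeq E_\Arg$.
\end{lem}
\begin{proof}
A base shared by all the codons of an amino acid need not be sent, because the receiver can generate its mutated version. Thus the codons $\C\T\mathcal X$ simulate every amino acid whose first two bases are fixed. For $\Stp$, send $\bar y_2\T y_3\in\mathcal S_\Leu$ in place of $\T y_2y_3$ and complement the first output.

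Now complement the third base of the serine codons, at the input and at the output. Each set in~\eqref{eq:code} then consists of the pairs $(B,y_3)\in(\{0\}\times\mathcal X)\cup(\{1\}\times\mathcal R)$, with $B$ sent through its dichotomy and $y_3$ independently through $P$. This proves the second claim.

Finally, suppose that $\Ser$ includes every amino acid. Given a code, fix a host sequence whose conditional error probability is at most the average. Simulate its channel codon by codon and apply the original decoder. Maximum likelihood decoding does at least as well as this randomised rule.
\end{proof}

In the Kimura model the three dichotomies are symmetric: an involution of the outputs exchanges $E_0$ and $E_1$. For such an $E$ put $\theta=(E_0-E_1)/(E_0+E_1)$ and
\[
\psi_E(u)=\sum_z\frac{E_0(z)+E_1(z)}2\,\phi\big(u\theta(z)\big),\qquad I_u(E)=\psi_E(1)-\psi_E(u).
\]
Then $I_u(E)$ is the mutual information across $E$ when $\EE(-1)^B=u$. The series for $\phi$ shows that $\psi_E(u)\le\phi(u)$ and $\psi_E(u)\le u^2I_0(E)$. If $E$ is nontrivial, $\psi_E$ is a convex, strictly increasing function of $u^2$.

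Let $K$ be a second bit. Send $B$ through $E$, and send $K$ independently through a BSC of bias $a$, with outputs $Z_B$ and $Z_K$. Define
\[
\Gamma(E)=\max I(B,K;Z_B,Z_K),
\]
the maximum being over the pmf's of $(B,K)$ that vanish at $(1,1)$. With $U=\EE[(-1)^B|Z_K]$, the chain rule gives
\begin{equation}\label{eq:chain}
I(B,K;Z_B,Z_K)=I(K;Z_K)+\EE\,I_U(E).
\end{equation}

\begin{lem}\label{lem:formula}
In the Kimura model with $|a|<1$ we have $\Cnc=I_0(E_\Leu)+\phi(a)$ and, for $x'\in\mathcal W'$,
\begin{equation}\label{eq:sandwich}
C_{x'}=I_0(E_\Leu)+\Gamma(E_{x'}),\qquad \Cnc+I_a(E_{x'})\le C_{x'}\le\Cnc+I_0(E_{x'}).
\end{equation}
If $E_{x'}$ is nontrivial, every maximising pmf satisfies $|U|<1$ and $\EE U^2\le a^2$.
\end{lem}
\begin{proof}
Let $K$ be the class of the third base, labelled so that $(B,K)=(1,1)$ is the excluded pair. Exchanging the two bases of one class in the third position preserves both the channel and $\mathcal S_{x'}$. By concavity we may take the third base uniform within its class, given $(B,K)$.

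The choice within the class then contributes $I(\mathbf Y;\mathbf Z|B,K)=I_0(E_\Leu)$. The third output informs about $(B,K)$ only through its class, which is $K$ sent through a BSC of bias $a$. This gives the formula for $C_{x'}$, and the same argument for a single base gives $\Cnc$.

The upper bound follows from~\eqref{eq:chain}. For the lower bound take $(B,K)$ uniform on $\{(0,1),(1,0)\}$, so that $U=\pm a$.

For a maximising pmf, the lower bound and $I(K;Z_K)\le\phi(a)$ imply $\EE\psi_E(U)\le\psi_E(a)$. Jensen's inequality then gives $\EE U^2\le a^2$. Also $\Gamma(E)>\phi(a)$, so $B$ is not constant, and $|U|<1$ because $|a|<1$.
\end{proof}

\subsection{Capacity}
We can now state the main result.

\begin{thm}\label{thm:main}
There is a continuous function $a_0:(0,1]\to(0,0.09)$, with $a_0(\beta)\sim\beta^6/96$ as $\beta\to0$, such that the following holds in the Kimura model whenever $|a|<1$ and $(a,b)\ne(0,0)$.
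\begin{enumerate}
\item If $b>0$ and $a_0(\beta)<a<b^2$, the only capacity-achieving pmf is the deterministic one with outcome $\Leu$.
\item If $b>0$ and either $a=a_0(\beta)$ or $a=b^2$, then $\Cc=C_\Ser=C_\Leu$, and every other $C_{x'}$ is strictly smaller.
\item In all other cases, the only capacity-achieving pmf is the deterministic one with outcome $\Ser$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}, where $a_0(\beta)$ is characterised as the unique root of a scalar equation.
\end{proof}

\noindent\textbf{Remarks.} The excluded channels are degenerate. If $a=b=0$, all rates vanish. If $|a|=1$, both $E_\Ser$ and $E_\Arg$ reveal $B$ without error, so $\Ser$ and $\Arg$ are both universal by Lemma~\ref{lem:three}.

For $\gamma>0$ and $0<q<q^*(\gamma)$, serine is the unique optimum for every $m$. When $\gamma\le1$ this covers all $0<q<3/4$. The threshold cannot be raised. Indeed, let $0<\gamma<3/2$ with $\gamma\ne1$, and fix $m$. At $q=q^*(\gamma)$ we have $0<a=b^2<1$, and the proof shows that $a_0(\beta)<a$ there. By continuity, leucine wins for all slightly larger $q$. An explicit counterexample to the numerical claim in~\cite{balado} is $\gamma=1/2$, $m=1$ and any $q\in(0.96,1]$, for which $1/3\le a<b^2$.

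The theorem also settles the behaviour for many stages. Since $a_0(\beta)\sim\frac23b^6$ as $a,b\to0$, when $0<\lambda<\mu^2<1$ the optimum for all large $m$ is leucine if $\lambda\ge\mu^6$, and serine otherwise.

Lastly, \eqref{eq:sandwich} and~\eqref{eq:ISer} below determine $\Cc$ in closed form up to a relative error $a^2$. Expanding $\phi$ as $a,b\to0$ gives $\Cc\sim\frac32a^2+2b^2$ and $\Cnc\sim\frac12a^2+b^2$. Thus $\Cc/(3\Cnc)\to1$ as $m\to\infty$ whenever $|\mu|<|\lambda|<1$. In this limit the protein constraint costs a vanishing fraction of the capacity.

\subsection{Finite Block Lengths}
The next lemma is a variant of an extremal property of randomised response with erasures, known in differential privacy~\cite{ghazi}.

\begin{lem}\label{lem:looks}
Let $P$ be strand-symmetric and let $\mathcal H$ be $\{\A,\G\}$ or $\{\A,\C\}$. Put
\[
\theta_1=|2P_\A(\mathcal H)-1|,\qquad\theta_2=|2P_\G(\mathcal H)-1|,\qquad L=\frac{(1+\theta_1)(1+\theta_2)}{(1-\theta_1)(1-\theta_2)}.
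\]
If $L=\infty$, then $E_\Ser\succeq F$ for every dichotomy $F$. Otherwise $E_\Ser\succeq F$ whenever $F_0\le LF_1$, $F_1\le LF_0$ and $\frac12\|F_0-F_1\|_1\le\frac12(\theta_1+\theta_2)$.
\end{lem}
\begin{proof}
Record only whether each of the two outputs of $E_\Ser$ lies in $\mathcal H$. This yields two independent looks at $B$ through BSCs of biases $\theta_1$ and $\theta_2$. If $L=\infty$, one of them is noiseless. Otherwise, the outcome in which both looks favour $i$ shows that the left side of~\eqref{eq:blackwell} is at least
\[
\tfrac14\big[(1+\theta_1)(1+\theta_2)-k(1-\theta_1)(1-\theta_2)\big].
\]
This linear function equals $(\theta_1+\theta_2)/2$ at $k=1$ and vanishes at $k=L$. The right side of~\eqref{eq:blackwell} is convex in $k$, is at most $(\theta_1+\theta_2)/2$ at $k=1$, and vanishes for $k\ge L$.
\end{proof}

\begin{thm}\label{thm:finite}
In the Kimura model, $\Ser$ is universal if $a\ge b^2$, and in particular under~\eqref{eq:qstar}. It is not universal if $0<a<b^2$.
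\end{thm}
\begin{proof}
The first output of $E_\Ser$ is $E_\Arg$ with $\C$ and $\T$ exchanged, so $E_\Ser\succeq E_\Arg$. For $\mathcal H=\{\A,\C\}$ we have $\theta_1=\theta_2=b$. The total variation distance of $E_\Leu$ is $b$. Its likelihood ratios are bounded by $L$ when $\beta\le2b/(1+b^2)$, which holds if $a\ge b^2$. Lemmas~\ref{lem:three} and~\ref{lem:looks} give the first claim.

Now let $0<a<b^2$ and $d=\sqrt{(1+a)^2-4b^2}$, so that $d<1-a$. Let $\rho_1$ and $\rho_2$ be the Bhattacharyya coefficients $\sum_z\sqrt{P_y(z)P_{y'}(z)}$ for a transition and for a transversion. By~\eqref{eq:row},
\[
\rho_1=\tfrac12(1-a+d),\qquad\rho_2^2=\tfrac12(1-a)(1+a+d),\qquad\rho_2^2-\rho_1=\tfrac12a(1-a-d)>0.
\]
Put $\rho=\min(\rho_1,\rho_2)>0$. Some pair of leucine codons has coefficient $\rho_1\rho$. Repeating this pair sends one of two messages with error probability at most $\frac12(\rho_1\rho)^n$.

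Every pair of serine codons has coefficient at least $\rho_2^2\rho$. We use the classical two-codeword argument~\cite{sgb}. Let $W_0,W_1$ be the output laws of two serine codewords. Their minimum error probability is
\[
\tfrac12\sum\min(W_0,W_1)=\tfrac12\Big(\sum\sqrt{W_0W_1}\Big)\,\EE\,e^{-|\ln(W_0/W_1)|/2},
\]
where the expectation is under the pmf proportional to $\sqrt{W_0W_1}$. Under that pmf, $\ln(W_0/W_1)$ is a sum of $3n$ independent, bounded, symmetric terms. By Jensen's inequality the error probability is at least $(\rho_2^2\rho)^ne^{-O(\sqrt n)}$, uniformly in the codewords. Leucine is therefore better for large $n$.
\end{proof}

\subsection{Beyond the Kimura Model}
Give the bases $\A,\T$ the \emph{type} $\mathrm W$ and the bases $\C,\G$ the type $\mathrm S$. A strand-symmetric rate matrix $Q$ has six parameters. A base of type $i$ undergoes its transition at rate $t_i$, changes to its complement at rate $c_i$, and undergoes the remaining transversion at rate $v_i$.

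\begin{thm}\label{thm:general}
Let $P=e^{\tau Q}$ with $Q$ strand-symmetric. Then $\Ser$ is universal, and hence $\Cc=C_\Ser$, for every $\tau\ge0$ in each of the following cases.
\begin{enumerate}
\item The rates do not depend on the type (the Kimura three-parameter model~\cite{kimura81}), and $c\le\max(t,v)$.
\item The rate from $y$ to $z$ is $\alpha\pi_z$ for transitions and $\alpha'\pi_z$ for transversions, where $\pi$ is a pmf with $\pi_z=\pi_{\bar z}$ (the Tamura model~\cite{tamura}), and $\alpha\ge\alpha'\ge0$.
\item $\min(t_\mathrm W,t_\mathrm S)\ge4\max(c_\mathrm W+v_\mathrm W,\ c_\mathrm S+v_\mathrm S)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\noindent\textbf{Remark.} Strand symmetry cannot simply be dropped. If $\C$ and $\T$ are completely mixed and the purines never mutate, then $C_\Ser=\ln4$ and $C_\Arg=\ln5$.

\paragraph{Biological interpretations}
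The two blocks of serine are two transversions apart. Those of arginine are one transversion apart, and those of leucine one transition apart. Leucine can win in the Kimura model only when $0<a<b^2$. In that region one transition is harder to confuse than two transversions, in the sense that $\rho_1<\rho_2^2$. This never happens in a continuous-time Kimura process. A chain of serines is not a realistic gene, but under the hypotheses above its best codes bound the performance of every real gene of the same length.

\section{Conclusions}
We have identified the capacity-achieving amino acids throughout the Kimura model. When $a\ge b^2$, and in the three families of Theorem~\ref{thm:general}, serine is optimal at every block length. We do not claim that the conditions of Theorem~\ref{thm:general} are necessary. The exact value of $R_\mathrm{c}^{X'}$ for a general host, and the optimal host under insertions and deletions, are not determined here.

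\appendix
\subsection{Capacity-achieving host: proof of Theorem~\ref{thm:main}}\label{app:main}
Assume $|a|<1$ and $(a,b)\ne(0,0)$, and put
\[
G=C_\Ser-C_\Leu,\qquad\Delta(u)=I_u(E_\Ser)-I_u(E_\Leu).
\]
We use the following \emph{comparison principle} for our three dichotomies. If $F$ is nontrivial and $I_u(E)>I_u(F)$ for all $|u|<1$, then $\Gamma(E)>\Gamma(F)$. To see this, insert a maximising pmf for $F$ into~\eqref{eq:chain} and recall that $|U|<1$. The bounds~\eqref{eq:sandwich} also give
\begin{equation}\label{eq:GDelta}
-\psi_{E_\Ser}(a)\le G-\Delta(0)\le\psi_{E_\Leu}(a).
\end{equation}

\paragraph{The other amino acids}
Up to relabelling, $E_\Ser$ consists of two independent looks through $E_\Arg$. The latter is nontrivial and has an output that is possible under both inputs. The second look therefore adds information for every $|u|<1$, and $C_\Arg<C_\Ser$.

An amino acid with fixed first two bases has $C_{x'}\le\Cnc<C_\Ser$. For the stop symbol, $C_\Stp\le C_\Leu$ by Lemma~\ref{lem:three}, and $C_\Stp\le2I_0(E_\Leu)$ because its codons vary only by transitions in two positions. If $a>0$, then $\psi_{E_\Leu}(a)=\frac{1+a}2\phi(a\beta)<\phi(a)$, so~\eqref{eq:sandwich} gives $C_\Leu>2I_0(E_\Leu)$. For $a\le0$ we show below that $C_\Leu<C_\Ser$. By Lemma~\ref{lem:genie}, it remains only to find the sign of $G$.

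\paragraph{An expression for $\Delta$}
In the rest of this proof $x,y,z$ denote numbers:
\[
x=1+\beta,\quad y=1-\beta,\quad z=\frac{1-a}{1+a},\quad w=z^2,\quad p=xy,\quad N=\frac{(1+a)^2}{16}.
\]
Each row of $P$ is a permutation of $\sqrt N(x,y,z,z)$. Moreover $w-p=4(b^2-a)/(1+a)^2$, so $0<a<b^2$ is equivalent to $p<w<1$.

A pair of outputs with likelihoods $(s,t)$ and $(t,s)$ contributes to $I_u$ the amount
\[
J_u(s,t)=(s+t)\Big[\phi\Big(\frac{s-t}{s+t}\Big)-\phi\Big(u\,\frac{s-t}{s+t}\Big)\Big],
\]
which is symmetric and homogeneous of degree one. Listing the outputs gives
\begin{equation}\label{eq:ISer}
\begin{split}
I_u(E_\Ser)&=N\big[J_u(x^2,w)+J_u(y^2,w)+2J_u(p,w)+2zJ_u(x,y)\big],\\
I_u(E_\Leu)&=N(2+2z)J_u(x,y).
\end{split}
\end{equation}
Hence $\Delta(u)=ND_u(w)$, where
\begin{equation}\label{eq:D}
D_u(w)=J_u(x^2,w)+J_u(y^2,w)+2J_u(p,w)-2J_u(x,y).
\end{equation}
Homogeneity and $x+y=2$ give $D_u(p)=0$.

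Write $D=D_0$ and $\eta(s)=s\ln s$. Then $J_0(s,t)=\eta(s)+\eta(t)-2\eta(\frac{s+t}2)$, so $D$ is convex, with
\begin{equation}\label{eq:Dprime}
D'(w)=\ln\frac{16w^4}{(x^2+w)(y^2+w)(p+w)^2}=\ln\frac{16w^4}{\big((w-p)^2+4w\big)(w+p)^2}.
\end{equation}

\paragraph{The case $a\ge b^2$}
If $a=b^2$, then $\Delta\equiv0$ and $G=0$ by~\eqref{eq:chain}. If $b=0$, then $C_\Leu=\Cnc<C_\Ser$. Suppose that $a>b^2>0$. For $|u|<1$ the quantity
\[
I_u(E_\Leu)=\sum_{k\ge1}\frac{(1-u^{2k})\,b^{2k}}{2k(2k-1)}\Big(\frac{1+a}2\Big)^{1-2k}
\]
is strictly decreasing in $a$ at fixed $b$. Its value at $a=b^2$ is the information in two looks through a BSC of bias $b$. By the proof of Lemma~\ref{lem:looks}, that is at most $I_u(E_\Ser)$. The comparison principle gives $G>0$.

\paragraph{The value at $a=0$}
Put $f(\beta)=D(1)$. From~\eqref{eq:D},
\[
f(\beta)=4\phi(\beta)-2\eta\big(1+\beta+\tfrac12\beta^2\big)-2\eta\big(1-\beta+\tfrac12\beta^2\big)-4\eta\big(1-\tfrac12\beta^2\big).
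\]
The terms of order $0$ and $2$ cancel. With $\zeta=-(1+\mathrm i)/2$ we have $1+\beta+\frac12\beta^2=|1-\zeta\beta|^2$ and $\zeta^2+\zeta+\frac12=0$. So for $n\ge3$ the coefficient of $\beta^n$ in $\eta(1+\beta+\frac12\beta^2)$ is
\[
e_n=2\,\mathrm{Re}\Big[\frac{\zeta^n}{n(n-1)}-\frac{\zeta^{n-2}}{2(n-1)(n-2)}\Big].
\]
For $k\ge2$, the coefficient of $\beta^{2k}$ in $f/4$ is
\[
\frac1{2k(2k-1)}-e_{2k}-\frac{2^{-k}}{k(k-1)}.
\]
As $e_4=-1/24$, $e_6=1/80$ and $e_8=1/448$, this equals $0$, $0$ and $1/96$ for $k=2,3,4$. It is positive for all $k\ge4$, because $|e_{2k}|\le2^{-k}/(k(k-1))$ and $2^k(k-1)>4(2k-1)$. Since $f(1)=12\ln2-5\ln5<0.271$, we obtain
\begin{equation}\label{eq:f}
0<f(\beta)\le0.271\,\beta^8\quad(0<\beta\le1),\qquad f(\beta)\sim\beta^8/24\quad(\beta\to0).
\end{equation}

\paragraph{The case $a\le0$}
Here $w\ge1$. The last denominator in~\eqref{eq:Dprime} has derivative $4(w+p)(2w-pw+p^2)>0$ in $p\in[0,1]$. So $D'$ is smallest at $p=1$, that is, at $\beta=0$. Integrating from $1$ to $w$ gives $D(w)\ge f(\beta)+D(w)|_{\beta=0}$.

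At $\beta=0$, $ND(w)$ is the information in two looks through a BSC of bias $a$, which is $2\phi(a)-\phi(a^2)$. By~\eqref{eq:GDelta} and $\psi_{E_\Ser}\le\phi$,
\[
G\ge Nf(\beta)+\phi(a)-\phi(a^2)>0.
\]

From now on fix $\beta\in(0,1]$ and let $a$ vary so that $p<w\le1$. We show that $G$ changes sign exactly once.

\paragraph{If $w<1$ and $D(w)<0$, then $G<0$}
By the comparison principle it suffices to prove $\Delta<0$ on $[0,1)$. We have $\Delta(0)<0$, $\Delta'(0)=0$ and $\Delta(1)=0$.

Since $\phi''(v)=1/(1-v^2)$, equation~\eqref{eq:D} gives constants $A_j\ge0$ and $\theta_j\in[-1,1]$ such that
\[
-(1-u^2\beta^2)\Delta''(u)=\sum_{j=1}^3\frac{A_j}{1+\sigma(\beta^2-\theta_j^2)}-A_4,\qquad\sigma=\frac{u^2}{1-u^2\beta^2}.
\]
The denominators are positive, so the right side is convex in $\sigma$. Hence $\{u\in[0,1):\Delta''(u)>0\}$ is an interval. Thus $\Delta$ is concave, convex and concave on three successive intervals, some possibly empty.

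On the first interval $\Delta\le\Delta(0)<0$. If $\beta=1$, then $D_u(w)=J_u(4,w)+(3w-4)J_u(1,0)$, so $\Delta''(u)\to+\infty$ as $u\to1$ and the third interval is empty. If $\beta<1$, we use the fact that $2\psi_E'(1)$ is the Kullback--Leibler divergence between $E_0$ and $E_1$. This gives
\[
2\Delta'(1)=\sqrt N\Big[(x-y)\ln\frac xy-2(x-z)\ln\frac xz-2(y-z)\ln\frac yz\Big]=a\ln\frac wp>0.
\]
So $\Delta(u)\le\Delta'(1)(u-1)<0$ for $u<1$ in the third interval. In both cases, convexity then makes $\Delta$ negative on the middle interval, apart from the point $u=1$.

\paragraph{A range where $D<0$}
Put $r=1-p/w\in(0,1]$ and $\ell=-\ln w=4\artanh a$. For $w\le1$, equation~\eqref{eq:Dprime} becomes
\begin{equation}\label{eq:Dlower}
D'(w)=-\ell-\ln(1+wr^2/4)-2\ln(1-r/2)\ge r-\ell+r^3/12.
\end{equation}
The function $r$ is nondecreasing in $w$, and $r-\ell$ has antiderivative $(w-p)\ln w$. Integrating from $w$ to $1$,
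\begin{equation}\label{eq:Dupper}
D(w)\le f(\beta)-wr\ell-(1-w)r^3/12.
\end{equation}

The function $\ell-0.36r$ is strictly decreasing in $w$, positive near $p$ and negative at $1$. Let $w_1\in(p,1)$ be its zero. At $w_1$ we have $w=e^{-0.36r}$, so $1-w\ge(1-e^{-0.36})r\ge0.3r$. Also $1/w\le1+\sqrt r$, so $\beta^2=1-(1-r)w\le\sqrt r$. By~\eqref{eq:f} and~\eqref{eq:Dupper},
\[
D(w_1)/r^2\le0.271-0.36e^{-0.36r}-r^2/40.
\]
The right side increases on $[0,1]$ and is below $-0.005$ at $r=1$. Hence $D(w_1)<0$. As $D$ is convex and $D(p)=0$, we get $D<0$, and so $G<0$, for $p<w\le w_1$.

\paragraph{Monotonicity on the remaining range}
For $w_1\le w\le1$ we have $\ell\le0.36r\le0.36$ and $0\le a\le\ell/4\le0.09$. We show that $G/(1+a)^2$ is strictly decreasing in $a$ there.

On this range each channel probability is either identically zero or bounded away from zero. So the objective~\eqref{eq:chain} is Lipschitz in $a$, uniformly in the input pmf, and $\Gamma$ is Lipschitz. Where $\Gamma$ is differentiable, its derivative equals the partial derivative of the objective at a maximising pmf. The parameter $a$ enters through the BSC and through the dichotomy, and we treat the two separately.

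With $V=\EE[(-1)^K|Z_B]$, the objective also equals $I(B;Z_B)+\phi(a)-\EE\phi(aV)$. The derivative through the BSC therefore lies in $[0,\artanh a]=[0,\ell/4]$.

By~\eqref{eq:chain}, the derivative through the dichotomy is $\partial_aI_0(E)-\EE[(\partial_a\psi_E)(U)]$. Put $g(s,t)=(s+t)\phi(u\theta)$ with $\theta=(s-t)/(s+t)$. Then $\partial_sg=\phi(u\theta)+u(1-\theta)\phi'(u\theta)$ is nondecreasing in $\theta$, and it ranges over an interval of length $2u\artanh u$. By the symmetry of $E$,
\[
\partial_a\psi_E(u)=\sum(\partial_sg)(E_0,E_1)\,\partial_aE_0,\qquad\sum\partial_aE_0=0,
\]
both sums being over the outputs. Hence $|\partial_a\psi_E(u)|\le\|\partial_aE_0\|_1\,u\artanh u$. This norm is $1$ for $E_\Leu$ and at most $2$ for $E_\Ser$.

Each value of $Z_K$ has probability at least $(1-a)/2$. Lemma~\ref{lem:formula} thus gives $U^2\le2a^2/(1-a)<0.018$, and so $\EE[U\artanh U]\le1.02a^2$. Altogether, for almost every $a$,
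\[
\partial_aG\le\partial_a\Delta(0)+\ell/4+3.06a^2.
\]
By~\eqref{eq:GDelta}, $\Delta(0)-G\le\phi(a)\le a^2\ln2$. From $\Delta(0)=ND(w)$ we get
\[
\partial_a\Delta(0)-\frac{2\Delta(0)}{1+a}=-\frac{\sqrt w}4D'(w).
\]
Combining the last three relations and using $a\le\ell/4$,
\[
(1+a)^2\,\partial_a\frac G{(1+a)^2}\le\frac\ell4+4.5a^2-\frac{\sqrt w}4D'(w)\le\frac14\Big[\ell+\frac98\ell^2-\sqrt w\,D'(w)\Big].
\]
Here $\ell+\frac98\ell^2\le1.405\ell$. By~\eqref{eq:Dlower}, $\sqrt w\,D'(w)\ge e^{-0.18}\cdot\frac{16}9\ell\ge1.48\ell$. The derivative is therefore negative for almost every $a$ in the range.

Since $G>0$ at $w=1$ and $G<0$ for $p<w\le w_1$, the equation $G=0$ has exactly one root $a_0(\beta)$ with $p<w<1$. It lies in $(0,0.09)$, and $G$ changes there from positive to negative as $a$ increases. The root is continuous in $\beta$ because $G$ is jointly continuous. This proves statements 1)--3).

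\paragraph{Behaviour of $a_0$ near zero}
Let $\beta\to0$ with $a=a_0(\beta)$. Then $r\le\beta^2\le r+\ell\le1.36r$ and $a=O(\beta^2)$, so both dichotomies have $I_0=O(\beta^2)$. By~\eqref{eq:GDelta}, $D(w)=O(\ell^2\beta^2)$.

The equality in~\eqref{eq:Dlower} gives $D'=r-\ell+O(\beta^6)$ on $[w_1,1]$, whence $D(w)=f(\beta)-wr\ell+O(\ell\beta^6)$. Thus $f(\beta)\sim r\ell$. By~\eqref{eq:f} it follows that $\ell=O(\beta^6)$ and $r\sim\beta^2$. Hence $a_0\sim\ell/4\sim\beta^6/96$.\hfill$\square$

\subsection{Strand-symmetric models: proof of Theorem~\ref{thm:general}}\label{app:general}
By Lemma~\ref{lem:three} it suffices to show that $E_\Ser\succeq F$ for $F=E_\Leu$ and $F=E_\Arg$. We may assume $\tau>0$.

\paragraph{Case 1}
The three kinds of substitution are the nonzero elements of the Klein four-group. Put $\epsilon_t=e^{-2t\tau}$, and define $\epsilon_c$ and $\epsilon_v$ likewise. For a kind $g$ let $\chi_g$ be the product of the two $\epsilon$'s other than $\epsilon_g$. The sets $\{\A,\G\}$ and $\{\A,\C\}$ in Lemma~\ref{lem:looks} give $\theta_1=\theta_2=\chi_t$ and $\theta_1=\theta_2=\chi_v$, respectively. Since $c\le\max(t,v)$, the larger of these, $\theta$, is the largest of all three $\chi$'s.

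Let $F$ consist of two rows whose bases differ by $g$. Write $\chi',\chi''$ for the other two $\chi$'s, and $\epsilon',\epsilon''$ for the other two $\epsilon$'s. The likelihood pairs of $F$ are
\[
\tfrac14\big(1+\chi_g\pm(\chi'+\chi'')\big)\qquad\text{and}\qquad\tfrac14\big(1-\chi_g\pm(\chi'-\chi'')\big),
\]
each in both orders. The total variation distance is $\max(\chi',\chi'')\le\theta$. Omitting the first two expressions if $\chi_g=1$, we also have
\[
\frac{|\chi'-\chi''|}{1-\chi_g}=\epsilon_g\frac{|\epsilon'-\epsilon''|}{1-\epsilon'\epsilon''}\le\epsilon_g\frac{\epsilon'+\epsilon''}{1+\epsilon'\epsilon''}=\frac{\chi'+\chi''}{1+\chi_g}\le\frac{\chi'+\chi''}{1+\chi'\chi''}\le\frac{2\theta}{1+\theta^2}.
\]
So the likelihood ratios are at most $L$, and Lemma~\ref{lem:looks} applies.

\paragraph{Case 2}
The process redraws the base from $\pi$ at rate $\alpha'$, and from $\pi$ conditioned on the current class at rate $(\alpha-\alpha')/2$. Hence $P_y(z)\ge(1-e^{-\alpha'\tau})\pi_z$, with equality when $z$ is outside the class of $y$. For all bases $y,y'$ and all $k\ge1$ it follows that
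\[
\sum_z\big(P_y(z)-kP_{y'}(z)\big)_+\le\sum_z\big(P_y(z)-kP_{\bar y}(z)\big)_+.
\]
Up to complementing outputs, $(P_y,P_{\bar y})$ is a marginal of $E_\Ser$. Complementation also exchanges the two pmf's of $E_\Ser$. This gives~\eqref{eq:blackwell}.

\paragraph{Case 3: a representation}
Let $\kappa=\max_i(c_i+v_i)$. If $\kappa=0$, then $E_\Ser$ is noiseless, so assume $\kappa>0$. From type $i$, the process can be generated by three kinds of event:
\begin{itemize}
\item at rate $t_i-v_i$, the type changes and the class is kept;
\item at rate $2c_i$, the type is kept and the class is redrawn uniformly;
\item at rate $2v_i$, the type changes and the class is redrawn uniformly.
\end{itemize}
Call the last two kinds \emph{resets}. Let $\theta_i$ be the probability of no reset up to time $\tau$, starting from type $i$. Then $\theta_\mathrm W$ and $\theta_\mathrm S$ are the biases in Lemma~\ref{lem:looks} for $\mathcal H=\mathcal R$.

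The type is a two-state Markov chain whose two rates sum to $\nu=\sum_i(t_i+v_i)\ge8\kappa$. Write its transition matrix at time $\tau$ as $M=N+R$, where $N=e^{\tau Q_0}$ accounts for the paths with no reset. In row $i$, $Q_0$ has off-diagonal entry $t_i-v_i>0$ and diagonal entry $-(t_i+v_i+2c_i)$.

If $y$ has type $i$ and $z$ has type $j$, then $P_y(z)=(M_{ij}\pm N_{ij})/2$, with the plus sign when their classes agree. The column sums of $Q_0$ are at least $-\nu$. Therefore $N_{\mathrm Wj}+N_{\mathrm Sj}\ge e^{-\nu\tau}=|M_{\mathrm Wj}-M_{\mathrm Sj}|$, and
\begin{equation}\label{eq:order}
\min\{P_\A(z),P_\G(z)\}\ge\max\{P_\C(z),P_\T(z)\}\qquad(z\in\mathcal R).
\end{equation}

By~\eqref{eq:order} and strand symmetry, the total variation distance of $E_\Arg$ is $P_\A(\mathcal R)-P_\C(\mathcal R)=(\theta_\mathrm W+\theta_\mathrm S)/2$. That of $E_\Leu$ is no larger, because $\sum_z\min\{P_\C(z),P_\T(z)\}\ge P_\C(\mathcal R)+P_\T(\mathcal R)$.

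Again by~\eqref{eq:order} and strand symmetry, all the likelihood ratio conditions of Lemma~\ref{lem:looks} follow from $P_\A(z)\le LP_\C(z)$ and $P_\G(z)\le LP_\T(z)$ for $z\in\mathcal R$. The hypothesis is symmetric in the two types, so we need only prove the first of these.

\paragraph{Case 3: the time of the first reset}
Let $\sigma$ be this time and $h_i$ its density. Put $x=\nu\tau$, $s=\kappa\tau\le x/8$, and $\eta_i=\EE[e^{-\nu(\tau-\sigma)}\,|\,\sigma\le\tau]$. We claim that
\begin{equation}\label{eq:eta}
\theta_i\ge e^{-2s},\qquad\eta_i(1-\theta_i)\le\theta_i/3,\qquad\eta_i\le3/(3+x).
\end{equation}

Resets occur at rate at most $2\kappa$. This gives the first bound, and also $h_i(\sigma)\le2\kappa\theta_ie^{2\kappa(\tau-\sigma)}$ for $\sigma\le\tau$. Integrating gives the second, since $2\kappa/(\nu-2\kappa)\le1/3$.

For the third, $Q_0$ has distinct nonpositive real eigenvalues $-\omega$ and $-\omega-\omega'$, with $\omega'>0$. Thus
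\[
h_i(\sigma)=e^{-\omega\sigma}\big[A_1(1-e^{-\omega'\sigma})+A_2e^{-\omega'\sigma}\big],
\]
where $A_1,A_2\ge0$ because $h_i\ge0$. Hence $h_i(\sigma)/\sigma$ is nonincreasing. So $\eta_i$ is at most its value for the density $2\sigma/\tau^2$ on $[0,\tau]$, which is $2(x-1+e^{-x})/x^2$. This is at most $3/(3+x)$, because $x^2-4x+6-2(3+x)e^{-x}$ is convex for $x\ge0$ and vanishes with its derivative at $0$.

\paragraph{Case 3: the likelihood ratio}
Let $z\in\mathcal R$ have type $j$, and let $\pi$ be the stationary probability of that type, so that $\nu\pi\ge4\kappa$. Then
\[
M_{\mathrm Wj}\le\pi+(1-\pi)e^{-x},\qquad R_{ij}\ge\pi(1-\theta_i)(1-\eta_i),
\]
the latter by conditioning on the first reset. Also $P_\A(z)=M_{\mathrm Wj}-R_{\mathrm Wj}/2$ and $P_\C(z)=R_{\mathrm Sj}/2$.

Put $T=(1-\theta_\mathrm W)/(1+\theta_\mathrm W)\le\tanh s\le\min(s,1)$, and note that $2T(1/\pi-1)\le x/2-2s$. After multiplication by $2T/\pi$, the inequality $P_\A(z)\le LP_\C(z)$ follows from
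\begin{equation}\label{eq:goal}
\Lambda\triangleq1-\theta_\mathrm W+T\eta_\mathrm W(1-\theta_\mathrm W)+(x/2-2s)e^{-x}\le(1+\theta_\mathrm S)(1-\eta_\mathrm S).
\end{equation}

By~\eqref{eq:eta}, $\Lambda\le1-\frac23e^{-x/4}+\frac x2e^{-x}\le1$. If $\theta_\mathrm S\le1/2$, the second bound in~\eqref{eq:eta} makes the right side of~\eqref{eq:goal} at least $1$. If $\theta_\mathrm S>1/2$, the third bound makes it at least $3x/(2(3+x))$, which is at least $1$ for $x\ge6$. It remains to show that $\Lambda\le3x/(2(3+x))$ for $x\le6$.

For $x\le2$, use $\eta_\mathrm W\le1$ and $(1-\theta_\mathrm W)(1+T)=2T\le2s$ to get $\Lambda\le\frac x4(1+e^{-x})$. This suffices, because the convex function $(3+x)(1+e^{-x})$ is at most $6$ at $x=0$ and at $x=2$.

For $2\le x\le6$, the middle term of $\Lambda$ is at most $T\theta_\mathrm W/3\le(3-2\sqrt2)/3<0.06$. The function $1-e^{-2s}-2se^{-x}$ increases in $s$ on $[0,x/8]$. Therefore
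\[
\Lambda\le1.06-e^{-x/4}+\tfrac x4e^{-x}\le1.13-e^{-1}\big(2-\tfrac x4\big)\le0.4+0.1x,
\]
where we used the tangent to $e^{-x/4}$ at $x=4$. The last expression is the chord of the concave function $3x/(2(3+x))$ over $[2,6]$. This proves~\eqref{eq:goal}.\hfill$\square$

\end{document}
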